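# Testing for the significance of functional covariates along a direction fitted to the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance test of Maistre and Patilea smooths, with bandwidth $h$, along $q$ scores of a functional covariate. We ask how far these scores may be fitted to the responses used in the test, without sample splitting or randomization. If they are arbitrary functions of the covariates and of $p$ adaptively chosen linear summaries of the responses, the standard normal critical values, the consistency and the Pitman rate are all preserved when $ph^{q/2}\to0$. The fitted direction need not converge. The errors need smooth densities, but may be functional, heteroscedastic and non-Gaussian. The main tool is a total variation bound for quadratic forms whose matrix is chosen after the summaries are seen. The condition on $p$ is sharp. With Gaussian data and any one direction computed from sample second moments, the test keeps its level if and only if $nh^{1/2}\widehat\rho_n^{\,2}\to0$, where $\widehat\rho_n$ is the sample correlation between score and response. Accuracy of the scores is no substitute: response-dependent errors smaller than $n^{-1/2}$ can drive the rejection probability under the null to one.

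## 1 Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be separable Hilbert spaces, and let $(U_i,W_i)$, $1\le i\le n$, be a sample from $(U,W)\in\mathcal H_1\times\mathcal H_2$. To test
$$\mathbb E[U\mid W]=0\quad\text{a.s.},\tag{1.1}$$
Maistre and Patilea (2014a), hereafter MP, weight each product $\langle U_i,U_j\rangle$ by two kernels. The first has a vanishing bandwidth and acts on a score $Z\in\mathbb R^q$. The second is a fixed Gaussian kernel on $\mathcal H_2$.

The second kernel makes the test consistent for any regular score, so the score is a free parameter. MP take the leading principal component of the covariate. This choice ignores the response, and in their experiments the power collapses when the effect sits in the fourth component. How much may one look at the responses when choosing the score?

The question arises, for instance, when *testing for no effect*. The natural direction is then that of partial least squares, $\sum_iU_iW_i$, or an estimated regression slope. Under (1.1) such a direction estimates nothing and remains random in the limit.

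It also arises when *checking a functional linear model*, where one would like to smooth the residuals against the fitted values. These involve a growing number of coefficients, and their direction is not identified if the slope is small.

We show that, in general, one may use $o(h^{-q/2})$ linear summaries of the responses and no more. The factor $h^{-q/2}$ is also the price of smoothing, since the test detects squared deviations of order larger than $h^{-q/2}/n$. Thus the power given up by smoothing buys an equal tolerance to data snooping.

Earlier work with response-dependent directions mostly makes the direction settle down under the null hypothesis. Patilea, Sánchez-Sellero and Saumard (2016) use a penalty that forces it to equal a prescribed one. Guo, Wang and Zhu (2016) and Maistre and Patilea (2014b) expand around the limit of a root-$n$ consistent estimator in fixed dimension. Tan and Zhu (2017) treat an empirical process test with $p$ coefficients and $p^5/n\to0$. Another route is to split the sample, as in Janková et al. (2020). Here no limit direction is needed, and $p$ may be $o(\sqrt{n/\ln n})$ for a suitable bandwidth. We know of no published necessary and sufficient condition for this problem.

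Several ideas are borrowed. With homoscedastic Gaussian errors, functions of the fitted values can be treated as fixed (Tukey, 1949; Milliken and Graybill, 1970), and scores built from second moments can be handled by rotation invariance (Läuter, 1996). Counting adaptive queries, and the information they carry, comes from Dwork et al. (2015) and Russo and Zou (2016). Normal approximation for quadratic forms with a nonrandom matrix is classical (de Jong, 1987; Götze and Tikhomirov, 2002; Chatterjee, 2009). Conditional central limit theorems such as those of Holst (1981) and Dey and Terlov (2023) concern a statistic and a conditioning variable specified in advance. In Theorem 2.1 below both are chosen adaptively, and the dimension of the conditioning variable grows.

Section 2 states this theorem and defines the statistic. Section 3 deals with level and power. Section 4 gives the exact condition in the Gaussian case and revisits errors in the covariates. All proofs are in Section 5. The study is theoretical and no simulations are reported.

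## 2 The method

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\Phi$ for the standard normal distribution function, $\mathcal L$ for a law and $d_{TV}$ for total variation distance.

For $\kappa\ge1$, let $\mathcal E_\kappa$ be the set of laws on $\mathbb R$ with mean zero, variance one and density $e^{-V}$, where $V\in C^2$ and
$$|V''(x)|\le\kappa,\qquad xV'(x)\ge x^2/\kappa-\kappa,\qquad x\in\mathbb R .$$
After standardization, every finite mixture of normal densities belongs to some $\mathcal E_\kappa$. So does the sum of a bounded variable and an independent normal one. Skewed and multimodal laws are therefore allowed.

### 2.1 The idea: conditioning on linear summaries

Let $\varepsilon$ be a random vector in $\mathbb R^d$. We say that $S=(S_1,\dots,S_p)$ consists of *$p$ linear summaries* of $\varepsilon$ if
$$S_k=\langle c_k(S_1,\dots,S_{k-1}),\varepsilon\rangle,\qquad 1\le k\le p,$$
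for some Borel maps $c_k$ with values in $\mathbb R^d$. The summaries are observed exactly, and each may be chosen in view of the previous ones.

**Theorem 2.1.** *Let $\varepsilon$ have independent coordinates with laws in $\mathcal E_\kappa$, and let $S$ consist of $p$ linear summaries, $1\le p<d$. Let $B$ be any Borel function of $S$ whose values are symmetric matrices with zero diagonal and $2\|B\|_F^2=1$. Then, for every $\lambda>0$,*
$$\mathbb E\Big[d_{TV}\big(\mathcal L(\varepsilon^\top B\varepsilon\mid S),\,\mathcal N(0,1)\big)\,\mathbf 1\{\|B\|\le\lambda\}\Big]\le C\,p\lambda,$$
*where $C$ depends only on $\kappa$.*

Nothing is assumed about the size of the coordinates of $c_k$, or about the continuity of $B$.

The condition $p\lambda\to0$ cannot be relaxed, whatever the common law of the coordinates. Indeed, the form $M^{-1/2}\sum_{l\le M}\pm\,\varepsilon_{2l-1}\varepsilon_{2l}$ has $\lambda=1/(2\sqrt M)$. Read the first $p\sim t\sqrt M$ coordinates and choose the signs so that their products count positively. The limit is then normal with mean $t(\mathbb E|\varepsilon_1|)^2/2$. Linearity matters too, since the sign of $\varepsilon^\top B\varepsilon$ alone would let one choose between $B$ and $-B$.

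### 2.2 The statistic with fitted scores

The $W_i$ are i.i.d. with $\mathbb E\|W\|^2<\infty$. Fix an orthonormal basis $\{\phi_k\}$ of $\mathcal H_2$ and summable weights $a_k>0$, and put $\|w\|_{\mathcal A}^2=\sum_ka_k\langle w,\phi_k\rangle^2$. Given scores $\widehat Z_i\in\mathbb R^q$, $q\ge1$, define
$$K_{ij}=K\big((\widehat Z_i-\widehat Z_j)/h\big),\qquad \varphi_{ij}=e^{-\|W_i-W_j\|_{\mathcal A}^2/2},\qquad A_{ij}=K_{ij}\varphi_{ij}\mathbf 1\{i\ne j\}.$$
With $\widehat U_i$ the responses or the residuals, the statistic of MP with unit weight function is
$$T_n=\frac{\sum_{i,j}A_{ij}\langle\widehat U_i,\widehat U_j\rangle}{\big(2\sum_{i,j}A_{ij}^2\langle\widehat U_i,\widehat U_j\rangle^2\big)^{1/2}} .$$
The test rejects when $T_n\ge\Phi^{-1}(1-\alpha)$.

Let $\mathcal F_n$ be a $\sigma$-field containing the information in $W_1,\dots,W_n$. For $p=p_n\ge1$, put
$$S_k=\sum_{i=1}^n\langle c_{ki},U_i\rangle,\qquad \mathcal G_n=\mathcal F_n\vee\sigma(S_1,\dots,S_p),$$
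where the $c_{ki}\in\mathcal H_1$ are measurable with respect to $\mathcal F_n\vee\sigma(S_1,\dots,S_{k-1})$. The scores may be any $\mathcal G_n$-measurable variables.

If one observes $Y_i=\mu(W_i)+U_i$, linear summaries of the $Y_i$ generate a $\sigma$-field of the same form. For a scalar response, regression on $p$ estimated principal components uses $p$ summaries. A gradient step for a least squares criterion, in a linear or nonlinear model, uses one summary per parameter.

## 3 Asymptotic theory

### 3.1 Validity of the normal critical values

**Assumption D.**

(a) $U_i=\sum_{k\ge1}\varepsilon_{ik}e_{ik}$, where the $e_{ik}\in\mathcal H_1$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the $\varepsilon_{ik}$ are independent with laws in $\mathcal E_\kappa$, for a fixed $\kappa$.

(b) $\max_i\mathbb E[\|U_i\|^2\mid\mathcal F_n]=O_{\mathbb P}(L_n)$ for some numbers $L_n\ge1$.

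(c) There are $\underline\sigma>0$ and $\mathcal F_n$-measurable index sets $I_n$, with $\mathbb P(|I_n|\ge n/2)\to1$, such that $\mathbb E[\langle U_i,U_j\rangle^2\mid\mathcal F_n]\ge\underline\sigma^2$ for distinct $i,j\in I_n$.

**Assumption K.** $K$ is a product of $q$ copies of a continuous symmetric density of bounded variation with positive integrable Fourier transform. The bandwidth satisfies $h\to0$ and $nh^q/\ln n\to\infty$.

**Assumption Z.** $n^{-1}\sum_i\|\widehat Z_i\|^2=O_{\mathbb P}(1)$, and the largest number of scores in a cube of side $h$ is $O_{\mathbb P}(nh^q)$.

Assumption D implies (1.1), and Assumption K is that of MP. Assumption Z concerns observed quantities only. For $q=1$ it always holds once the scores are replaced by their ranks divided by $n$, with ties broken by index.

**Theorem 3.1.** *Let Assumptions D, K and Z hold. Suppose that $\widehat U_i=U_i+m_i$, that the $m_i$ and $\widehat Z_i$ are $\mathcal G_n$-measurable, and that*
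$$L_n\,p\,h^{q/2}\to0,\qquad h^{q/2}\sum_i\|m_i\|^2=o_{\mathbb P}(1).$$
*Then $\sup_x|\mathbb P(T_n\le x\mid\mathcal G_n)-\Phi(x)|\to0$ in probability.*

The level is thus correct even conditionally on the fitted direction. The proof also allows $\varphi_{ij}$ to be computed from any $\mathcal G_n$-measurable curves $\widehat W_i$ with $\sum_i\|\widehat W_i\|^2_{\mathcal A}=O_{\mathbb P}(n)$. In particular the fitted direction may be removed from the covariate, as in MP.

**Remark 1.** Conditionally Gaussian curves with bounded conditional total variance satisfy D(a) and D(b) with $L_n=1$. Latent scales can be included in $\mathcal F_n$. This covers Laplace errors with $L_n=\ln n$, and Student errors with $r>2$ degrees of freedom with $L_n=n^{2/r}$.

Assumption D(a) asks for smoothness, whereas MP ask only for moments. Moments cannot suffice here. If the $U_i$ are independent random signs, the single summary $\sum_i2^{-i}U_i$ reveals all of them. The scores $\widehat Z_i=U_i+i/n$ then satisfy Assumption Z, and Lemma 5.3 gives $T_n\to\infty$.

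### 3.2 Consistency with fitted scores

A fitted score could be a poor one. Part (a) below shows that the detection rate of MP is kept nevertheless. Part (b) shows what a good score gains.

**Theorem 3.2.** *Let Assumptions D, K and Z hold, with $L_n=1$ and $ph^{q/2}\to0$. Suppose that $\widehat U_i=U_i+r_n\delta_i+m_i$, that the $m_i$ and $\widehat Z_i$ are $\mathcal G_n$-measurable, and that*
$$r_n=O(1),\qquad r_n^2nh^{q/2}\to\infty,\qquad\sum_i\|m_i\|^2=o_{\mathbb P}(nr_n^2).$$
*Then $T_n\to\infty$ in probability in each of the following cases.*

*(a) $\delta_i=\delta(W_i)$ with $0<\mathbb E\|\delta(W)\|^4<\infty$.*

*(b) $\delta_i=g(Z_{ni})$, where the law of $Z_{ni}=z_n(W_i)\in\mathbb R^q$ does not depend on $n$, $0<\mathbb E\|g(Z_{n1})\|^4<\infty$, and $\sum_i\|\widehat Z_i-Z_{ni}\|^2=o_{\mathbb P}(n)$.*

In (b) the index $z_n$ may move to ever later principal components. It needs only to be estimated consistently, not to within the bandwidth.

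### 3.3 Goodness-of-fit along the fitted values

Let $Y_i=\mu_i+U_i$ be scalar, with $\mu_i=\langle W_i,b\rangle$. Let $H$ be the $n\times n$ projector on $p$ regressors computed from the covariates, for instance estimated principal component scores. Take $\widehat U=Y-HY$, and let $\widehat Z_i$ be the rank of $(HY)_i$ divided by $n$.

Here $m=(I-H)\mu-HU$ and $\|HU\|^2=O_{\mathbb P}(L_np)$. Under Assumptions D and K the test therefore has asymptotic level $\alpha$ as soon as
$$h^{1/2}\{L_np+\|(I-H)\mu\|^2\}=o_{\mathbb P}(1).$$
No eigenvalue gap, density of the scores or lower bound on $\|b\|$ is required.

To see the gain in power, let $W$ be centered Gaussian with principal components $\phi_k$, eigenvalues $\theta_k$ and standardized scores $\xi_{ik}$. Let $H$ project on the first $p$ scores, with $ph^{1/2}\to0$ and $L_n=1$. For bounded $r_n$, consider
$$Y_i=\xi_{ik}+r_n\delta_i+U_i,\qquad \delta_i=\xi_{ik}^2-1,\qquad 2\le k=k_n\le p .$$
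The variable $\delta_i$ is uncorrelated with $\xi_{ik}$, and the other Gaussian regressors are independent of both. Hence $\|H\delta\|^2=O_{\mathbb P}(p)$. It follows that $\|m\|^2=O_{\mathbb P}(p)$, and that the $\widehat Z_i$ approach $\Phi(\xi_{ik})$ in empirical mean square. By Theorem 3.2(b), the test is consistent when $r_n^2nh^{1/2}\to\infty$.

Suppose instead that one smooths $U_i+r_n\delta_i$ along the first component. The mean of the numerator then carries the factor
$$\mathbb E\big[\delta_1\delta_2\,e^{-c(\xi_{1k}-\xi_{2k})^2/2}\big]=3c^2(1+2c)^{-5/2},\qquad c=a_k\theta_k .$$
For Brownian curves this factor is $O(k^{-4})$. The mean is then negligible against the null standard deviation whenever $r_n^2=O(k^4/n)$. The fitted score, with $p=k$ and $h$ slightly smaller in order than $k^{-2}$, detects $r_n^2$ slightly larger in order than $k/n$.

## 4 The Gaussian case

In this section $q=1$, $W$ is centered Gaussian with covariance of infinite rank, and $\widehat U_i=U_i$ are standard normal variables independent of each other and of the covariates.

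### 4.1 A necessary and sufficient condition

Some directions involve as many summaries as observations. Untruncated partial least squares is an example. For Gaussian data such directions can be treated completely. Let $\widehat b$ be any measurable function of
$$\sum_iW_i\otimes W_i,\qquad\sum_iU_iW_i,\qquad\sum_iU_i^2,$$
normalized so that the scores $\widehat Z_i=\langle W_i,\widehat b\rangle$ satisfy $\sum_i\widehat Z_i^2=n$. Put
$$\widehat\rho_n=\sum_iU_i\widehat Z_i\Big/\Big(n\sum_iU_i^2\Big)^{1/2}.$$

**Theorem 4.1.** *Under Assumption K, the following are equivalent:*

*(i) $T_n\to\mathcal N(0,1)$ in law;*

*(ii) for some $\alpha\in(0,1)$, the rejection probability tends to $\alpha$;*

*(iii) $nh^{1/2}\widehat\rho_n^{\,2}\to0$ in probability.*

*If $nh^{1/2}\widehat\rho_n^{\,2}\to\infty$ in probability, then $T_n\to\infty$ in probability.*

One observable number therefore decides whether the fit does harm. Write $R^2=\widehat\rho_n^{\,2}\sum_iU_i^2$, so that (iii) reads $h^{1/2}R^2\to0$.

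For *regression on $p$ empirical principal components*, $R^2$ has the $\chi^2_p$ law. The test is valid if and only if $ph^{1/2}\to0$. Hence the condition on $p$ in Theorem 3.1 is sharp for $q=1$ and $L_n=1$.

For the *partial least squares direction* $G_n=n^{-1/2}\sum_iU_iW_i$, we have $R^2=\|G_n\|^4/\langle G_n,\widehat\Sigma G_n\rangle$, with $\widehat\Sigma=n^{-1}\sum_iW_i\otimes W_i$. Since $G_n$ converges in law to $W$, this is $O_{\mathbb P}(1)$. The test is valid for every bandwidth allowed by Assumption K.

For the *most correlated of $M\le n$ empirical principal components*, $R^2$ is the maximum of $M$ independent $\chi_1^2$ variables. The test is valid if and only if $h^{1/2}\ln M\to0$.

### 4.2 Errors in the scores

Section 4 of MP controls estimated scores through their accuracy, taken to be of order $n^{-1/2}$. We now find the accuracy needed when nothing else is known about the estimates.

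Let $Z_1,\dots,Z_n$ be i.i.d. standard normal and independent of the $(U_i,W_i)$. This is the case when $Z_i$ is the standardized leading score of a Gaussian curve and $W_i$ is the rest of that curve. Write $T_n(z)$ for the statistic with scores $z\in\mathbb R^n$.

**Proposition 4.2.** *Let Assumption K hold with the Gaussian kernel, and let $\mathcal B_n=\{z:\max_i|z_i-Z_i|\le\Delta_n\}$. If $\sqrt n\,\Delta_n/h\to0$, then $\max_{\mathcal B_n}|T_n(z)-T_n(Z)|\to0$ in probability. If $\sqrt n\,\Delta_n/h\to\infty$, then $\max_{\mathcal B_n}T_n(z)\to\infty$ in probability.*

The critical accuracy is $hn^{-1/2}$. The theorem in Section 4 of MP thus needs a restriction on how the estimates use the responses. Their application to estimated principal components does not use the responses, and is not contradicted.

## References

Chatterjee, S. (2009): "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, 143, 1–40.

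de Jong, P. (1987): "A central limit theorem for generalized quadratic forms," *Probab. Theory Related Fields*, 75, 261–277.

Dey, P. S. and G. Terlov (2023): "Stein's method for conditional central limit theorem," *Ann. Probab.*, 51; arXiv:2109.09274.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015): "Preserving statistical validity in adaptive data analysis," *Proc. 47th ACM STOC*, 117–126.

Götze, F. and A. Tikhomirov (2002): "Asymptotic distribution of quadratic forms and applications," *J. Theoret. Probab.*, 15, 423–475.

Guo, X., T. Wang and L. Zhu (2016): "Model checking for parametric single-index models: a dimension reduction model-adaptive approach," *J. R. Stat. Soc. B*, 78, 1013–1035.

Holst, L. (1981): "Some conditional limit theorems in exponential families," *Ann. Probab.*, 9, 818–830.

Janková, J., R. D. Shah, P. Bühlmann and R. J. Samworth (2020): "Goodness-of-fit testing in high dimensional generalized linear models," *J. R. Stat. Soc. B*, 82, 773–795.

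Läuter, J. (1996): "Exact $t$ and $F$ tests for analyzing studies with multiple endpoints," *Biometrics*, 52, 964–970.

Maistre, S. and V. Patilea (2014a): "Testing for the significance of functional covariates in regression models," arXiv:1406.6227.

Maistre, S. and V. Patilea (2014b): "Nonparametric model checks of single-index assumptions," arXiv:1410.4934.

Milliken, G. A. and F. A. Graybill (1970): "Extensions of the general linear hypothesis model," *J. Amer. Statist. Assoc.*, 65, 797–807.

Nourdin, I. and G. Peccati (2012): *Normal Approximations with Malliavin Calculus*, Cambridge University Press.

Patilea, V., C. Sánchez-Sellero and M. Saumard (2016): "Testing the predictor effect on a functional response," *J. Amer. Statist. Assoc.*, 111; arXiv:1209.2085.

Russo, D. and J. Zou (2016): "Controlling bias in adaptive data analysis using information theory," *Proc. 19th AISTATS*.

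Stein, C. (1986): *Approximate Computation of Expectations*, Institute of Mathematical Statistics.

Talagrand, M. (1996): "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 6, 587–600.

Tan, F. and L. Zhu (2017): "Estimation and adaptive-to-model testing for regressions with diverging number of predictors," arXiv:1706.07664.

Tukey, J. W. (1949): "One degree of freedom for non-additivity," *Biometrics*, 5, 232–242.

Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

## 5 Technical results and proofs

Until the end of the proof of Theorem 2.1, $C$ depends only on $\kappa$. The function $\tau$ below is the kernel of Stein (1986).

**Lemma 5.1.** *For a law in $\mathcal E_\kappa$, let $\tau(x)=e^{V(x)}\int_x^\infty te^{-V(t)}dt$. Then $\tau V'-\tau'=x$, $\int\tau e^{-V}=1$ and $|\tau|+|\tau'|\le C$. The law is the image of $\mathcal N(0,1)$ by a $C$-Lipschitz bijection.*

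**Proof.** The two identities follow by differentiation and by integration by parts.

Put $x_0=2\kappa$. For $|x|\ge x_0$ we have $xV'(x)\ge x^2/(2\kappa)$. So $V'$ vanishes somewhere in $[-x_0,x_0]$, and $|V'(x)|\le C(1+|x|)$. Integrating, and using $\int e^{-V}=1$ to bound $V(0)$, we get
$$x^2/(4\kappa)-C\le V(x)\le C(1+x^2).$$
This bounds $\tau$ and $\tau'$ on $[-x_0,x_0]$.

For $x\ge x_0$ and $s\ge0$, we have $V(x+s)-V(x)\ge xs/(2\kappa)$. Moreover,
$$\tau(x)=\int_0^\infty(x+s)e^{V(x)-V(x+s)}ds,$$
$$\tau'(x)=\int_0^\infty\{(x+s)V'(x)-xV'(x+s)\}\,e^{V(x)-V(x+s)}ds .$$
The term in braces is at most $Cxs$ in absolute value, so both integrals are bounded. The left tail is treated in the same way, because the mean is zero.

The increasing map $y\mapsto x$ which carries $\mathcal N(0,1)$ to the law has derivative $\Phi'(y)e^{V(x)}$. This is bounded for $|x|\le x_0$. For $x\ge x_0$, the common tail probability $t=1-\Phi(y)$ satisfies $e^{-Cx^2}\le t\le2\kappa e^{-V(x)}/x$. The standard bound $\Phi'(y)\le Ct\sqrt{\ln(2/t)}$ then bounds the derivative. The case $x\le-x_0$ is symmetric. ∎

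Consequently the coordinates of $\varepsilon$ have bounded fourth moments. The law $\pi$ of $\varepsilon$ also inherits two dimension-free Gaussian inequalities, that of Poincaré and that of Talagrand (1996):
$$\operatorname{Var}_\pi f\le C\int\|\nabla f\|^2d\pi,\qquad \mathcal W_2^2(\pi',\pi)\le C\,\mathrm{KL}(\pi'\,\|\,\pi).\tag{5.1}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is relative entropy.

We may assume that $c_1,\dots,c_p$ are orthonormal. Indeed, apply Gram–Schmidt step by step, replacing a redundant vector by a new orthogonal one. This can only enlarge $\sigma(S)$, and the assertions for the larger $\sigma$-field imply those for the smaller one.

Let $P$ project on the span of $c_1,\dots,c_p$, and put $P^\perp=I-P$. With $V_a$ and $\tau_a$ attached to the coordinate $\varepsilon_a$, write
$$V(x)=\sum_aV_a(x_a),\qquad D=\operatorname{diag}(\tau_a(x_a)),\qquad \ell=DP\nabla V-\big(P_{aa}\tau_a'(x_a)\big)_{a\le d}.$$
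Inside expectations, functions of $x$ are evaluated at $\varepsilon$. Derivatives in $x$ are always taken with $S$ held fixed, and $(\nabla w)_{ab}=\partial_bw_a$.

**Lemma 5.2.** *(a) Let $w(x,S)\in\mathbb R^d$ be Borel in $S$ and $C^1$ in $x$, with $w$ and $\nabla w$ of polynomial growth in $x$. Then*
$$\mathbb E[\langle\varepsilon-\ell,w\rangle\mid S]=\mathbb E[\operatorname{tr}(P^\perp D\nabla w)\mid S].\tag{5.2}$$

*(b) $\mathbb E\|P\nabla V\|^2+\mathbb E\|\ell\|^2+\mathbb E\|S\|^2\le Cp$.*

*(c) On an enlarged probability space there is a copy $\varepsilon'$ of $\varepsilon$, independent of $S$, with $\mathbb E\|\varepsilon-\varepsilon'\|^2\le Cp$.*

**Proof.** (a) Complete the $c_k$ to an orthonormal basis by Borel functions $c_{p+1},\dots,c_d$ of $S$. Consider the map $t\mapsto\sum_{k\le d}t_kc_k$, in which $c_k$ is evaluated at the preceding coordinates of $t$. It is a bijection of $\mathbb R^d$ and preserves Lebesgue measure. This follows from Fubini's theorem by induction on $d$, since for fixed $t_1$ the remaining sum is a map of the same kind onto $c_1^\perp$.

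Hence, given $S$, the vector $\varepsilon$ has density proportional to $e^{-V}$ on the affine space $\sum_{k\le p}S_kc_k+\ker P$. For a field $F$ with $PF=0$ and the stated regularity, integration by parts on that space gives
$$\mathbb E[\langle\nabla V,F\rangle\mid S]=\mathbb E[\operatorname{div}F\mid S].\tag{5.3}$$
Take $F=P^\perp Dw$. Then
$$\operatorname{div}F=\operatorname{tr}(P^\perp D\nabla w)+\sum_a(1-P_{aa})\tau_a'w_a ,$$
and $\tau_aV_a'-\tau_a'=x_a$ turns (5.3) into (5.2).

(b) Use (5.3) for the first $k-1$ summaries, with $F=\langle c_k,\nabla V\rangle c_k$. It gives
$$\mathbb E\langle c_k,\nabla V\rangle^2=\mathbb E\sum_ac_{ka}^2V_a''\le\kappa .$$
Summing over $k$, and using $\sum_aP_{aa}^2\le p$, we obtain the first two bounds. Next take $w=Px$ in (5.2). The trace vanishes, so $\mathbb E\|P\varepsilon\|^2=\mathbb E\langle\ell,P\varepsilon\rangle$. Thus $\mathbb E\|S\|^2=\mathbb E\|P\varepsilon\|^2\le\mathbb E\|\ell\|^2$.

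(c) The conditional law of $\varepsilon$ is singular, so we first thicken it. Let $G\sim\mathcal N(0,I_p)$ be independent of $\varepsilon$, and put $\widetilde\varepsilon=\varepsilon+\sum_{k\le p}G_kc_k$. Let $f_G$ and $f_S$ be the densities of $G$ and $S$. By the change of variables in (a), the conditional density of $\widetilde\varepsilon$ given $S$, evaluated at $\widetilde\varepsilon$, is $f_G(G)e^{-V(\varepsilon)}/f_S(S)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\widetilde\varepsilon\mid S)\,\|\,\pi\big)=\mathbb E\ln\frac{f_G(G)}{f_G(S)}+\mathbb E\ln\frac{f_G(S)}{f_S(S)}+\mathbb E[V(\widetilde\varepsilon)-V(\varepsilon)].$$
The first term is at most $\mathbb E\|S\|^2/2$. The second is nonpositive by Jensen's inequality. The third is at most $\kappa p/2$ by Taylor's formula.

By (5.1) and $\mathbb E\|\widetilde\varepsilon-\varepsilon\|^2=p$, we get $\mathbb E\,\mathcal W_2^2(\mathcal L(\varepsilon\mid S),\pi)\le Cp$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Drawing $\varepsilon'$ from such a coupling gives $\mathcal L(\varepsilon'\mid S)=\pi$ and the stated bound. ∎

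**Proof of Theorem 2.1.** We may assume $p\lambda\le1$. Replace $B$ by zero on $\{\|B\|>\lambda\}$. The rows of $B$ have norm at most $\lambda$, and $\varepsilon'$ is independent of $(B,P)$. Hence
$$\mathbb E\|B\varepsilon'\|^2\le1,\qquad\mathbb E\sum_a(B\varepsilon')_a^4\le C\lambda^2,\qquad\mathbb E\|B\varepsilon-B\varepsilon'\|^2\le Cp\lambda^2 .\tag{5.4}$$
In particular $\mathbb E\|B\varepsilon\|^2\le C$.

*Step 1: two bounds on $B\varepsilon$.* Put $X_1=\{\sum_aP_{aa}(B\varepsilon)_a^2\}^{1/2}$ and $X_2=\|PDB\varepsilon\|$. We claim that
$$\mathbb EX_1^2+\mathbb EX_2^2\le Cp\lambda^2.\tag{5.5}$$
For $X_1$, this follows from (5.4) and $\mathbb E\sum_aP_{aa}(B\varepsilon')_a^2\le p\lambda^2$.

For $X_2$, apply (5.2) to $w=BDPDBx$. We have $\langle\varepsilon,w\rangle=X_2^2$ and $\|w\|\le C\lambda X_2$. With $J=P^\perp DBDP$,
$$\operatorname{tr}(P^\perp D\nabla w)=\operatorname{tr}(JDB)+\sum_a(P^\perp DB)_{aa}\,\tau_a'\,(PDB\varepsilon)_a+\sum_aJ_{aa}\,\tau_a'\,(B\varepsilon)_a .$$
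We bound the three terms in absolute value.

- The matrix $J$ has rank at most $p$, so the first is at most $Cp\lambda^2$.
- Since $B$ has zero diagonal, $(P^\perp DB)_{aa}=-(PDB)_{aa}$. The second is at most $C\|PDB\|_FX_2\le C\sqrt p\,\lambda X_2$.
- Since $J=JP$, $|J_{aa}|$ is at most $P_{aa}^{1/2}$ times the norm of row $a$ of $J$. The third is at most $C\|J\|_FX_1\le C\sqrt p\,\lambda X_1$.

With Lemma 5.2(b), this gives
$$\mathbb EX_2^2\le Cp\lambda^2+C\sqrt p\,\lambda\,(\mathbb EX_2^2)^{1/2}.$$
As $\mathbb EX_2^2$ is finite, (5.5) follows.

*Step 2: the variance.* Put $\Gamma(x)=2\sum_a\tau_a(x_a)(Bx)_a^2$. As $(Bx)_a$ does not involve $x_a$, we have $\mathbb E[\Gamma(\varepsilon')\mid S]=2\|B\|_F^2$. Also
$$\partial_a\Gamma=2\tau_a'(Bx)_a^2+4(BDBx)_a .$$
By (5.1) and (5.4), $\mathbb E\operatorname{Var}(\Gamma(\varepsilon')\mid S)\le C\lambda^2$. Since the $\tau_a$ are bounded and Lipschitz,
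$$|\Gamma(\varepsilon)-\Gamma(\varepsilon')|\le C\|B\varepsilon-B\varepsilon'\|\big(\|B\varepsilon\|+\|B\varepsilon'\|\big)+C\|\varepsilon-\varepsilon'\|\Big\{\sum_a(B\varepsilon')_a^4\Big\}^{1/2}.$$
Therefore $\mathbb E\big|\Gamma(\varepsilon)-2\|B\|_F^2\big|\le C\sqrt p\,\lambda$.

*Step 3: Stein's equation.* Let $f:\mathbb R\to[0,1]$ be continuous. The equation $g'(t)-tg(t)=f(t)-\int f\,d\Phi$ has a $C^1$ solution with $|g|\le2$ and $|g'|\le2$ (Nourdin and Peccati, 2012, Section 3.3). Put $Q=\varepsilon^\top B\varepsilon$, and apply (5.2) to $w=g(x^\top Bx)Bx$. Since $\operatorname{tr}(DB)=0$,
$$\mathbb E[Qg(Q)\mid S]=\mathbb E\big[g(Q)\{\langle\ell,B\varepsilon\rangle-\operatorname{tr}(PDB)\}+g'(Q)\{\Gamma(\varepsilon)-2\langle B\varepsilon,PDB\varepsilon\rangle\}\,\big|\,S\big].$$
Here
$$|\langle\ell,B\varepsilon\rangle|\le\|P\nabla V\|X_2+C\sqrt p\,X_1,\qquad|\operatorname{tr}(PDB)|\le Cp\lambda,\qquad|\langle B\varepsilon,PDB\varepsilon\rangle|\le\|B\varepsilon\|X_2 .$$
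Each bound has expectation at most $Cp\lambda$, and none depends on $f$. On $\{\|B\|\le\lambda\}$, take the supremum over $f$ for fixed $S$; this gives the total variation distance. Taking expectations and using Step 2 ends the proof. ∎

From now on, put
$$\nu=nh^q,\qquad s_n=nh^{q/2},\qquad\text{so that}\quad s_n^2=n\nu,\quad \nu/s_n=h^{q/2}.$$
Let $\Omega_M$ be the event that $\sum_i(\|\widehat Z_i\|^2+\|W_i\|_{\mathcal A}^2)\le Mn$ and that no cube of side $h$ contains more than $M\nu$ scores. Constants $c,C>0$ may now depend on $M$ and on the fixed features of the model.

**Lemma 5.3.** *Under Assumption K, the following hold on $\Omega_M$ for large $n$.*

*(a) $\max_i\sum_jK_{ij}\le C\nu$, and hence $\|A\|\le C\nu$. The terms with $\|\widehat Z_i-\widehat Z_j\|>\sqrt h$ contribute $o(\nu)$ to each sum, uniformly.*

*(b) For each $\eta>0$ there is $c>0$ such that $\sum_{i,j\in I}A_{ij}^2\ge cs_n^2$ whenever $|I|\ge\eta n$.*

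**Proof.** Bounded variation and integrability imply that the suprema of $K$ over the unit lattice cubes are summable. This gives (a).

For (b), discard the indices with $\|\widehat Z_i\|^2+\|W_i\|^2_{\mathcal A}>2M/\eta$. At least $\eta n/2$ indices of $I$ remain, and $\varphi_{ij}\ge c$ among them. As $K$ is continuous with $K(0)>0$, their scores lie in at most $Ch^{-q}$ disjoint cubes within which $K_{ij}\ge c$. By the Cauchy–Schwarz inequality, at least $cn^2h^q-n$ ordered pairs of distinct indices share a cube. Finally, $\nu\to\infty$. ∎

For $x,y\in\mathcal H_1^n$, write $\|x\|^2=\sum_i\|x_i\|^2$ and
$$\langle x,Ay\rangle=\sum_{i,j}A_{ij}\langle x_i,y_j\rangle,\qquad v(x,y)=\Big(2\sum_{i,j}A_{ij}^2\langle x_i,y_j\rangle^2\Big)^{1/2}.$$
The function $v$ is a seminorm in each argument.

**Proof of Theorem 3.1.** *Step 1: reduction to finite dimension.* Choose $d_n>p$ so that $\sum_i\sum_{k>d_n}\|e_{ik}\|^2\le1/n$ with probability tending to one. Add the $\varepsilon_{ik}$ with $k>d_n$ to $\mathcal F_n$, and move their contribution from $U_i$ to $m_i$. Since $L_n=o(n)$, the assumptions still hold, with a smaller $\underline\sigma$.

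Thus $U_i=\Lambda_i\varepsilon_i$ with $\varepsilon_i\in\mathbb R^{d_n}$ and $\Lambda_i$ linear. Given $\mathcal F_n$, the summaries are equivalent to $p$ linear summaries of $\varepsilon=(\varepsilon_i)_{i\le n}$. We work on the $\mathcal G_n$-measurable event on which $\Omega_M$ holds, $|I_n|\ge n/2$ and $\max_i\|\Lambda_i\|_F^2\le ML_n$. Its probability is asymptotically as close to one as we wish for large $M$.

*Step 2: the numerator.* Put $\sigma^2=2\sum_{i,j}A_{ij}^2\|\Lambda_i^*\Lambda_j\|_F^2$. By Lemma 5.3(b), $\sigma\ge cs_n$. The matrix $B$ with blocks $A_{ij}\Lambda_i^*\Lambda_j/\sigma$ is symmetric with zero diagonal, and
$$2\|B\|_F^2=1,\qquad\|B\|\le CL_n\nu/s_n=CL_nh^{q/2}.$$
Apply Theorem 2.1 given $\mathcal F_n$. It shows that $\langle U,AU\rangle/\sigma$ is asymptotically standard normal given $\mathcal G_n$.

Apply Lemma 5.2(c) given $\mathcal F_n$, and put $U_i'=\Lambda_i\varepsilon_i'$. Then $\|U-U'\|^2=O_{\mathbb P}(L_np)$. For any $\mathcal G_n$-measurable $x$, the conditional second moment of $\langle Ax,U'\rangle$ is at most $CL_n\|Ax\|^2$. Hence
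$$\langle x,AU\rangle=\nu\|x\|\,O_{\mathbb P}\big(\sqrt{L_np}\big).\tag{5.6}$$
Both $\langle m,AU\rangle$ and $\langle m,Am\rangle$ are therefore $o_{\mathbb P}(s_n)$.

*Step 3: the denominator.* Put $x=\widehat U-U'$, so that $\|x\|^2=o_{\mathbb P}(h^{-q/2})$. Lemma 5.1 and Gaussian concentration give $\max_i\|U_i'\|^2=O_{\mathbb P}(L_n\ln n)$. Since $L_n=o(h^{-q/2})$ and $\nu/\ln n\to\infty$,
$$v(x,x)\le C\|x\|^2=o_{\mathbb P}(s_n),$$
$$v(U',x)^2\le C\nu\|x\|^2\max_i\|U_i'\|^2=o_{\mathbb P}(n\ln n)=o_{\mathbb P}(s_n^2).$$
So $v(\widehat U,\widehat U)=v(U',U')+o_{\mathbb P}(s_n)$.

Given $\mathcal G_n$, the variable $v(U',U')^2$ has mean $\sigma^2$, and its terms with disjoint index pairs are independent. The bounded fourth moments give $\mathbb E[\langle U_i',U_j'\rangle^4\mid\mathcal G_n]\le C\|\Lambda_i^*\Lambda_j\|_F^4$. The conditional variance of $v(U',U')^2$ is thus at most
$$C\sum_i\Big(\sum_jA_{ij}^2\|\Lambda_i^*\Lambda_j\|_F^2\Big)^2\le C\sigma^2L_n^2\nu=o(\sigma^4),$$
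because $L_n^2=o(n)$. Hence $v(\widehat U,\widehat U)/\sigma\to1$ in probability, and the theorem follows. ∎

The next two proofs use the Fourier representation of MP. Let $\gamma$ be the centered Gaussian measure on $\mathcal H_2$ with covariance $\sum_ka_k\phi_k\otimes\phi_k$. It gives positive mass to every ball, and
$$\varphi_{ij}=\int\psi_i\overline{\psi_j}\,d\gamma,\qquad\psi_i(\omega)=e^{\mathrm i\langle\omega,W_i\rangle}.$$
The Fourier transform of $K$ is continuous and positive. So, for any scores and any $x_i$ in a complex Hilbert space,
$$\sum_{i,j}K_{ij}\langle x_i,x_j\rangle\ge ch^q\int_{\|t\|\le1}\Big\|\sum_ix_ie^{\mathrm it^\top\widehat Z_i}\Big\|^2dt,\tag{5.7}$$
where the sum on the left includes the diagonal.

**Proof of Theorem 3.2.** We first show that on $\Omega_M$, outside an event of vanishing probability,
$$\langle\delta,A\delta\rangle\ge cs_n^2.\tag{5.8}$$

In case (a), take $x_i=\delta(W_i)\psi_i$ in the space of square integrable functions from $(\mathcal H_2,\gamma)$ to the complexification of $\mathcal H_1$. The function $\mathbb Ex_1$ is continuous and, by uniqueness of Fourier transforms, not identically zero. Thus $\|\sum_ix_i\|\ge cn$ by the law of large numbers. By the Cauchy–Schwarz inequality,
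$$\Big\|\sum_ix_i\big(e^{\mathrm it^\top\widehat Z_i}-1\big)\Big\|\le Cn\|t\| .$$
Restrict (5.7) to a small ball and remove the diagonal, which is $O_{\mathbb P}(n)$. This proves (5.8).

In case (b), write
$$\langle\delta,A\delta\rangle=\sum_{i,j}A_{ij}\|\delta_i\|^2-\tfrac12\sum_{i,j}A_{ij}\|\delta_i-\delta_j\|^2 .$$
A positive fraction of the $\|\delta_i\|$ exceed a positive constant. The first sum is therefore at least $cs_n^2$, by Lemma 5.3(b).

For $\eta>0$, choose a bounded Lipschitz function $g_\eta$ with $\mathbb E\|(g-g_\eta)(Z_{n1})\|^2<\eta$, and put $y_i=g_\eta(\widehat Z_i)$. Then $\|\delta-y\|^2\le2\eta n$ with probability tending to one. By Lemma 5.3(a), $\sum_{i,j}A_{ij}\|y_i-y_j\|^2=o(s_n^2)$, and so the second sum is at most $\{C\eta+o(1)\}s_n^2$. Taking $\eta$ small proves (5.8).

Now put $x=r_n\delta+m$. By Lemma 5.3(a),
$$\langle x,Ax\rangle=r_n^2\langle\delta,A\delta\rangle+o_{\mathbb P}(r_n^2s_n^2).$$
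The previous proof gives $\langle U,AU\rangle=O_{\mathbb P}(s_n)$, and (5.6) gives $\langle x,AU\rangle=O_{\mathbb P}(\nu |r_n|\sqrt{np})$. Both are $o_{\mathbb P}(r_n^2s_n^2)$. The numerator of $T_n$ is thus at least $cr_n^2s_n^2$.

For the denominator, put $\Xi=\nu\sum_i\|U_i+r_n\delta_i\|^4=O_{\mathbb P}(s_n^2)$. Lemma 5.3(a) and the Cauchy–Schwarz inequality give
$$v(\widehat U,\widehat U)^2\le C\big(\Xi+\|m\|^2\,\Xi^{1/2}+\|m\|^4\big).$$
The denominator is therefore $O_{\mathbb P}(s_n+nr_n^2)$. Finally,
$$\frac{r_n^2s_n^2}{s_n+nr_n^2}\ge\tfrac12\min(r_n^2s_n,\nu)\to\infty .\qquad∎$$

**Proof of Theorem 4.1.** Let orthogonal $n\times n$ matrices act on the observation index of $U=(U_i)$ and $\mathbf W=(W_i)$. This action preserves the law of the data and leaves $\widehat b$ unchanged. Hence $z=\widehat Z/\sqrt n$ is uniform on the unit sphere, and $\widehat Z$ is distributed as a standard normal sample multiplied by a factor tending to one.

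By Chernoff's bound, $\mathbb P(\Omega_M)\to1$ for a fixed $M$. All empirical moments of $\widehat Z$ converge, and
$$n^{-1}\sum_i\widehat Z_ie^{\mathrm it\widehat Z_i}\to\mathrm ite^{-t^2/2}\quad\text{uniformly on }[-1,1],\text{ in probability}.\tag{5.9}$$
Put $R=\langle U,z\rangle$ and $\Theta_n=h^{1/2}R^2=nh^{1/2}\widehat\rho_n^{\,2}\{1+o_{\mathbb P}(1)\}$.

*Step 1: large correlations.* With probability tending to one, for all $|t|\le1$ and all $\omega$,
$$\Big|n^{-1}\sum_iU_i\psi_i(\omega)e^{\mathrm it\widehat Z_i}-\mathrm it\widehat\rho_n\Big|\le Ct^2+C\|\omega\|+o_{\mathbb P}(1).$$
Fix $\eta>0$. On $\{|\widehat\rho_n|>\eta\}$, the average on the left is then bounded away from zero on a fixed set of $(t,\omega)$ of positive measure. By (5.7), the numerator of $T_n$ is at least $c_\eta s_n^2-O_{\mathbb P}(n)$. The denominator is $O_{\mathbb P}(s_n)$.

A diagonal argument yields $\eta_n\to0$, which we may take at least $s_n^{-1/2}$, such that
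$$\mathbb P(T_n\le x,\ |\widehat\rho_n|>\eta_n)\to0\quad\text{for every }x.\tag{5.10}$$

*Step 2: renewing the residual.* Let $G\sim\mathcal N(0,I_n)$ be independent of the data. Let $u$ and $u'$ be the normalized projections of $U$ and $G$ on $z^\perp$. Let $O$ be the reflection exchanging $u$ and $u'$, with $O=I$ if $U=Rz$. Put $(\widetilde U,\widetilde{\mathbf W})=(OU,O\mathbf W)$. Since $Oz=z$, the new sample has the same scores and the same $\widehat\rho_n$.

It also has the same law as the original sample. Indeed, the construction commutes with simultaneous orthogonal transformations of $(U,\mathbf W,G)$, so both laws are invariant. The two samples lie on the same orbit, and applying an independent Haar matrix shows that their laws agree. We may thus study the statistic $\widetilde T_n$ of the new sample.

In the rest of this step, and in Steps 3 and 4, we work on $\{|\widehat\rho_n|\le\eta_n\}$. There $\bar R=1+|R|=o_{\mathbb P}(\sqrt n)$. The formula for a reflection gives
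$$\widetilde U_i=\beta_0G_i+n^{-1/2}R'\widehat Z_i,\qquad\widetilde W_i=W_i+n^{-1/2}\zeta_iw,$$
where
$$\zeta=\sqrt n\,(u'-u)=\beta_1G+\beta_2U+\beta_3\widehat Z,\qquad w=\frac{\sum_j(u_j-u_j')W_j}{1-\langle u,u'\rangle}.$$
Here $(\beta_0,\beta_1,\beta_2,\beta_3)\to(1,1,-1,0)$ in probability, and $R'=R+O_{\mathbb P}(1)$.

The sums $\sum_jU_jW_j$ and $\sum_jG_jW_j$ are $O_{\mathbb P}(\sqrt n)$. Moreover $\|\sum_jz_jW_j\|^2\le\sum_j\|W_j\|^2$ and $\langle u,u'\rangle=o_{\mathbb P}(1)$. Hence $\|w\|\le C|R|+O_{\mathbb P}(1)$.

*Step 3: expansion of the numerator.* By Taylor's formula,
$$\widetilde U_ie^{\mathrm i\langle\omega,\widetilde W_i\rangle}=(\beta_0G_i+\mu_i+\chi_i+\varrho_i)\,\psi_i,$$
with
$$\mu_i=n^{-1/2}\big(R'\widehat Z_i+\mathrm i\beta_0\beta_1\langle\omega,w\rangle\big),$$
$$\chi_i=\mathrm in^{-1/2}\beta_0\langle\omega,w\rangle\big\{\beta_1(G_i^2-1)+\beta_2U_iG_i+\beta_3\widehat Z_iG_i\big\},$$
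$$|\varrho_i|\le n^{-1}\big(\beta_0|G_i|\zeta_i^2\langle\omega,w\rangle^2+|R'\widehat Z_i\zeta_i\langle\omega,w\rangle|\big).$$
In the norm of $L^2(\gamma)^n$, the vectors $\mu$ and $\chi$ are $O_{\mathbb P}(\bar R)$, and $\varrho$ is $O_{\mathbb P}(\bar R^2/\sqrt n)$.

Let $\mathbf K_\omega$ have entries $K_{ij}\psi_i\overline{\psi_j}\mathbf 1\{i\ne j\}$, and put $[x,y]=\int x^\top\mathbf K_\omega\bar y\,d\gamma$. The numerator of $\widetilde T_n$ is $[x,x]$ at $x=\beta_0G+\mu+\chi+\varrho$.

Given the original data, each of the vectors $(G_i)$, $(G_i^2-1)$, $(U_iG_i)$ and $(\widehat Z_iG_i)$ has independent centered coordinates. Their variances are at most $\varsigma_i=2+U_i^2+\widehat Z_i^2$, and $\sum_i\varsigma_i^2=O_{\mathbb P}(n)$. Let $x$ and $y$ be among these four vectors, and let $f$ be $\widehat Z$ or $(1,\dots,1)^\top$. By Lemma 5.3(a), $\mathbf K_\omega$ has norm at most $C\nu$ on $\ell^2$ and on $\ell^4$. With $\mathbb E_G$ the expectation over $G$, we obtain, uniformly in $\omega$,
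$$\mathbb E_G|x^\top\mathbf K_\omega y|^2\le2\sum_{i,j}K_{ij}^2\varsigma_i\varsigma_j=O_{\mathbb P}(s_n^2),$$
$$\mathbb E_G|x^\top\mathbf K_\omega f|^2\le\sum_i\varsigma_i|(\mathbf K_\omega f)_i|^2=O_{\mathbb P}(n\nu^2),\qquad\mathbb E_G\|\mathbf K_\omega G\|^2\le Cs_n^2 .$$
The random coefficients in $\mu$ and $\chi$ do not depend on $i$, and $|\langle\omega,w\rangle|\le\|\omega\|\|w\|$. Factoring them out gives
$$[G,\chi]=O_{\mathbb P}(\bar Rs_n/\sqrt n),\qquad[\chi,\chi]=O_{\mathbb P}(\bar R^2s_n/n),\qquad[G,\mu]=O_{\mathbb P}(\bar R\nu),$$
$$[\chi,\mu]=O_{\mathbb P}(\bar R^2\nu/\sqrt n),\qquad[G,\varrho]=O_{\mathbb P}(\bar R^2\sqrt\nu).$$
The other terms containing $\varrho$ are $O_{\mathbb P}(\bar R^3\nu/\sqrt n)$. Since $[G,G]=G^\top AG$, the numerator equals
$$\beta_0^2\,G^\top AG+[\mu,\mu]+o_{\mathbb P}(s_n+\nu R^2).\tag{5.11}$$

*Step 4: the drift and the denominator.* By Lemma 5.3(a), $[\mu,\mu]=O_{\mathbb P}(\nu\bar R^2)$. For a lower bound, take $t\in[1/2,1]$ and $\|\omega\|$ below a small constant. By (5.9),
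$$\Big|n^{-1/2}\sum_i\mu_i\psi_ie^{\mathrm it\widehat Z_i}\Big|\ge\tfrac13|R'|-C\|\omega\|\,(|R'|+\|w\|)\ge\tfrac14|R|-O_{\mathbb P}(1).$$
Apply (5.7) and remove the diagonal, which is $O_{\mathbb P}(\bar R^2)$. This gives
$$[\mu,\mu]\ge c\nu R^2-O_{\mathbb P}(\nu).\tag{5.12}$$

Next, $\sum_i(\widetilde U_i^2-G_i^2)^2=o_{\mathbb P}(n)$. Passing from $\mathbf W$ to $\widetilde{\mathbf W}$ changes $\varphi_{ij}$ by at most $Cn^{-1/2}\|w\|(|\zeta_i|+|\zeta_j|)$. By Lemma 5.3(a), the squared denominator of $\widetilde T_n$ is therefore $v(G,G)^2+o_{\mathbb P}(s_n^2)$. As in the proof of Theorem 3.1, it is equivalent in probability to $\sigma^2=2\|A\|_F^2$, which lies in $[cs_n^2,Cs_n^2]$.

*Step 5: conclusion.* By Theorem 2.1, $N_n=G^\top AG/\sigma$ is asymptotically standard normal given the original data. Under (iii) we have $\mathbb P(|\widehat\rho_n|\le\eta_n)\to1$, and (5.11) gives $\widetilde T_n=N_n+o_{\mathbb P}(1)$. So (iii) implies (i), which implies (ii).

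In general, (5.10)–(5.12) give $\widetilde T_n\ge N_n+c\min(\Theta_n,y)-o_{\mathbb P}(1)$ for each fixed $y>0$, with $c$ independent of $y$. Since $\Theta_n$ is a function of the original data,
$$\mathbb P(T_n\ge x)\ge1-\mathbb E\,\Phi\big(x-c\min(\Theta_n,y)\big)-o(1).$$
Under (ii) this forces $\Theta_n\to0$ in probability, which is (iii). If $\Theta_n\to\infty$, letting $y\to\infty$ gives the last assertion. ∎

**Proof of Proposition 4.2.** Put $t=\sqrt n\,\Delta_n/h$. Shrinking $\mathcal B_n$ in the second case, we may assume $t\le h^{-1/4}$. Then $\Delta_n/h\to0$.

Let $\bar K(x)=\sup_{|y-x|\le1}(|K'(y)|+|K''(y)|)$. This function is integrable, so $\mathbb E\bar K((Z_1-Z_2)/h)\le Ch$. Let $Q(z)$ be the numerator of $T_n(z)$. By Taylor's formula, uniformly on $\mathcal B_n$,
$$Q(z)=Q(Z)+\frac2h\sum_i(z_i-Z_i)U_iF_i+O_{\mathbb P}(t^2\nu),\qquad F_i=\sum_{j\ne i}U_j\varphi_{ij}K'\Big(\frac{Z_i-Z_j}h\Big).$$
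Likewise the squared denominator changes by $O_{\mathbb P}(tn^{-1/2}s_n^2)=o_{\mathbb P}(s_n^2)$. By the proof of Theorem 3.1, $Q(Z)=O_{\mathbb P}(s_n)$ and the denominator at $Z$ is of exact order $s_n$. The remainder satisfies $t^2\nu/s_n=t^2h^{1/2}\le1$, and this ratio tends to zero when $t\to0$.

The maximum of the linear term over $\mathcal B_n$ is $2tn^{-1/2}\sum_i|U_iF_i|$. It remains to show that $\sum_i|U_iF_i|$ is of exact order $n\sqrt\nu$ in probability. The upper bound follows from $\mathbb EF_i^2\le C\nu$.

For the lower bound, fix $M$ with $\mathbb P(\|W\|\le M)>0$, and let $I=\{i:|Z_i|\le1,\ \|W_i\|\le M\}$. By Chernoff's bound, with probability tending to one, $|I|\ge cn$ and every $i\in I$ has at least $c\nu$ indices $j$ with $h\le Z_j-Z_i\le2h$ and $\|W_j\|\le M$.

On this event, given the covariates, each $F_i$ with $i\in I$ is normal with variance at least $c\nu$ and is independent of $U_i$. The conditional probability that $|U_iF_i|\le\eta\sqrt\nu$ therefore tends to zero with $\eta$, uniformly in $i\in I$ and $n$. By Markov's inequality, for small $\eta$ at least half of the indices in $I$ exceed this bound with probability close to one.

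The maximal linear term is thus of exact order $ts_n$, which proves both assertions. ∎
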